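# The Exact Complexity of Bounded Planning over Temporal Dynamic Knowledge Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Temporal Dynamic Knowledge Graph (TDKG) is a $\mathcal{SROIQ}$ knowledge base updated by rules that delete assertions, insert assertions and create individuals. Sharafi and Shahbazi placed bounded planning over TDKGs between 2NEXP and 3EXP and left the exact class open. We determine it in their setting, where the length bound is unary, rule bodies are sets of atoms, and negative role assertions use simple roles. Bounded planning is $\mathrm{EXP}^{\mathrm{NEXP}}$-complete, and the existence of a bounded action sequence that reaches a chosen contradiction is $\mathrm{2NEXP}^{\mathrm{NP}}$-complete. Both results hold whether or not plans may assume facts, and both put the problem in 2EXPSPACE. Without assumed facts, hardness holds for a fixed $\mathcal{ALC}$ terminology and fixed rules. For plans without assumed facts we classify two variants as well. If the rules never create or never delete, planning is $\mathrm{P}^{\mathrm{2NEXP}}$-complete. If non-simple roles may be negated in assertions, it is $\mathrm{EXP}^{\mathrm{2NEXP}}$-complete.

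## 1 Introduction

In a TDKG, an action fires rules on everything that the current knowledge base entails, and the rules rewrite the stated assertions. Sharafi and Shahbazi [18] search for *plans*, which reach a goal, and for *stories*, which reach a chosen contradiction. They show that planning with at most $d$ actions is 2NEXP-hard. For unary $d$ and boundedly many variables, they state the upper bound $\mathrm{NP}^{\mathrm{2NEXP}}\subseteq\mathrm{3EXP}$ for plans and stories [18, Theorems 7.13 and 7.14]. Three questions remain, of which they pose the first.

- *Which class is it?* Their two bounds do not meet.
- *Where does the cost come from?* Their lower bound is the cost of one reasoner call, so it says nothing about creation and deletion.
- *Are stories like plans?* A story is judged on the consistent parts of an inconsistent state, and there can be many such parts.

**A small example.** Let a rule create one new member of a class for every pair of its members. Starting from two members, successive actions give 6, 42 and 1806, and $d$ actions give at least $2^{2^d}$. The proof of [18, Theorem 7.14] treats all states as polynomial in size, so it does not cover this rule. We show that its conclusion 3EXP nevertheless holds and can be improved. Its bound $\mathrm{NP}^{\mathrm{2NEXP}}$ for plans holds in general only if $\mathrm{P}^{\mathrm{2NEXP}}=\mathrm{EXP}^{\mathrm{NEXP}}$.

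**Approach.** For the upper bounds we show that a doubly exponential ABox still has consistency certificates of doubly exponential size. Counting certified answers then determines all answers of the reasoner. For the lower bounds, rules build a large grid, the models of the terminology are the runs of a machine on it, and a deletion exposes what is not entailed.

**Contributions.** Throughout, $d$ is unary and rule bodies have no side conditions. Except in C4, negative role assertions use simple roles. No upper bound restricts the number of variables, and every lower bound uses at most nine per body.

- **C1.** Bounded planning is $\mathrm{EXP}^{\mathrm{NEXP}}$-complete, with or without assumptions (Corollary 5.7). Without assumptions it is hard for one fixed $\mathcal{ALC}$ terminology, rule set and goal.
- **C2.** The bounded story problem is $\mathrm{2NEXP}^{\mathrm{NP}}$-complete, with or without assumptions (Corollary 5.7).
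- **C3.** If the rules never create, or never delete, planning without assumptions is complete for $\mathrm{P}^{\mathrm{2NEXP}}=\mathrm{NP}^{\mathrm{2NEXP}}$ (Theorems 6.2 and 6.3).
- **C4.** If assertions may negate non-simple roles, planning without assumptions is $\mathrm{EXP}^{\mathrm{2NEXP}}$-complete, and provably not in $\mathrm{NP}^{\mathrm{2NEXP}}$ (Theorem 7.1).

**Organisation.** Sections 2 and 3 cover earlier work and definitions. Section 4 bounds the cost of reasoning in a large state. Section 5 proves C1 and C2, Section 6 proves C3, and Section 7 proves C4. Section 8 concludes.

## 2 Related Work

**Planning with description logics.** The closest work is [18], and we know of no sharper bounds for its problems. Miličić [13] and Ahmetaj et al. [1] study planning with actions that update interpretations. Borgwardt et al. [4] update assertions over a fixed set of objects and show that one-step planning for Horn-$\mathcal{SROIQ}$ is 2EXP-complete. Corrêa et al. [6] add object creation to classical planning.

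**Large ABoxes.** Pratt-Hartmann [16, 17] proved that two-variable logic with counting is in NEXP, and in NP for a fixed sentence with varying data. Bednarczyk [2] treats data complexity with path expressions. We need a bound in which terminology and data vary together. Our proof of it adapts Pratt-Hartmann's star types and colouring, and uses the cyclic choice of witnesses of Grädel, Kolaitis and Vardi [9].

**Oracle classes.** Counting positive oracle answers is the census method by which Hemachandra [10] showed $\mathrm{P}^{\mathrm{NEXP}}=\mathrm{NP}^{\mathrm{NEXP}}$. Lemma 3.3 and its lexicographic argument are a form of results of Malizia [14, Section 4]. Eiter et al. [8] obtain hardness for that class by combining a consistency test and an entailment test, an idea that Theorem 6.2 reuses.

**Grids and inconsistency.** Squaring a chain by creating pairs is known from existential rules [5]. The grid of Section 6.1 follows Tobies [19] and Kazakov [12]. Section 7 gains a further exponential from created individuals and negative assertions. Brave entailment is studied in [3].

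## 3 Preliminaries

### 3.1 Knowledge bases

A knowledge base (KB) $\langle\mathcal T,\mathcal A\rangle$ consists of a $\mathcal{SROIQ}$ terminology [11] and an ABox of assertions $C(a)$, $R(a,b)$, $\neg R(a,b)$, $a\approx b$ and $a\not\approx b$, where $R$ is a role name. Numbers are binary, and $U$ is the universal role. Until Section 7, $R$ must be simple in $\neg R(a,b)$, as in [18, Section 3.2].

A terminology is *normal* if its axioms have the following forms, for concept names $A,B,A_i,B_j$ and possibly inverse roles $R,S$.

- (N1) $A_1\sqcap\dots\sqcap A_k\sqsubseteq B_1\sqcup\dots\sqcup B_l$, $\ A\sqsubseteq\forall R.B$, $\ A\equiv\exists R.\mathit{Self}$, $\ R\sqsubseteq S$, $\ \mathrm{Disjoint}(R,S)$.
- (N2) $A\equiv\{a\}$.
- (N3) $A\sqsubseteq{\ge}n\,R.B$, $\ A\sqsubseteq{\le}n\,R.B$.

**Theorem 3.1 (Elimination of role chains [11, 12]).** *From a terminology $\mathcal T$ whose role axioms have size $\rho$ one can compute, in time $\mathrm{poly}(|\mathcal T|)\,2^{\mathrm{poly}(\rho)}$, a normal terminology $\mathcal T'$ with two properties. Every model of $\mathcal T$ becomes a model of $\mathcal T'$ when the new symbols are suitably interpreted. Every model of $\mathcal T'$ becomes a model of $\mathcal T$ when the non-simple roles of $\mathcal T$ are suitably enlarged.*

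The translation names subconcepts, simulates $U$ with a nominal, and replaces each $A\sqsubseteq\forall R.B$ by axioms that follow the automaton of $R$. The enlargement is closure under the role inclusions.

### 3.2 Rules, plans and stories

We recall the model of [18]. An *atom* is an assertion whose arguments may be variables. A *rule* has a body, a delete template and an insert template, all finite sets of atoms. We write it as $\text{body}\Rightarrow-\alpha,+\beta$.

The body contains $A(e)$ and $\mathit{hasTime}(e,T)$ for an action class $A$. Its atoms with $e$ are the *event atoms*, and their variables other than $e,T$ are the *participants*. A variable outside the body may occur only in the insert template, where it *creates* an individual. Templates do not change the timeline.

A *match* at an instant $\tau$ maps the body variables to names of the KB, with $T\mapsto\tau$, so that every body atom is entailed. A created individual is named by the triple of rule, match and variable. The *step* at $\tau$ takes all matches of all rules, removes their deletions from the ABox, and then adds their insertions.

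An input consists of a consistent KB without instants, rules, a unary bound $d$, and a set of atoms. This set is a goal or a *contradiction pattern*, that is, a set with an inconsistent instantiation. The *allowed* names are those of the input and polynomially many placeholders.

A *candidate* has $m\le d$ actions and a set $\Gamma$ of *assumptions*. An action is a rule with allowed names for its participants. An assumption is an assertion over the allowed names and the concept expressions and role names of the input, possibly negated. There are exponentially many candidates.

*Scheduling* adds $\Gamma$ to the KB, together with fresh ordered instants $\tau_1,\dots,\tau_m$ and the event atoms of action $i$ for a fresh event $e_i$ at $\tau_i$. The result is state 0, and the step at $\tau_i$ gives state $i$. Action $i$ is *effective* if its rule has a match at $\tau_i$ in state $i-1$ with the given participants.

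**Definition 3.2 (Plan, story).** Let all actions of a candidate be effective.

- It is a *plan* if all states are consistent and the last one entails an instantiation of the goal by names.
- It is a *story* if $m\ge1$, exactly the last state is inconsistent, and some instantiation of the pattern has all its atoms outside $\Gamma$ and *bravely entailed*. An atom is bravely entailed if it is stated in the last ABox or follows from a consistent subset of it.

The *bounded planning* and *bounded story* problems ask whether such a candidate exists. We require $\Gamma=\emptyset$ unless assumptions are mentioned.

### 3.3 Complexity classes

A quantity is *$i$-exponential* if it is bounded by a tower of $i$ twos topped by a polynomial in the input length. Thus 0-exponential means polynomial. For $0\le i<j$, let $\mathcal C(i,j)$ be deterministic $i$-exponential time with an oracle in $(j-i)$NEXP. Then

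$$\mathcal C(0,2)=\mathrm{P}^{\mathrm{2NEXP}},\qquad\mathcal C(1,2)=\mathrm{EXP}^{\mathrm{NEXP}},\qquad\mathcal C(1,3)=\mathrm{EXP}^{\mathrm{2NEXP}}.$$

The class $\mathrm{2NEXP}^{\mathrm{NP}}$ consists of the languages defined by $\exists y\,\forall z\,V(x,y,z)$, where the lengths of $y,z$ and the time for $V$ are doubly exponential in $|x|$. We have

$$\mathrm{2NEXP}\subseteq\mathrm{P}^{\mathrm{2NEXP}}\subseteq\mathrm{EXP}^{\mathrm{NEXP}}\subseteq\mathrm{2NEXP}^{\mathrm{NP}}\subseteq\mathrm{2EXPSPACE}\subseteq\mathrm{3EXP}\subseteq\mathrm{3NEXP}\subseteq\mathrm{EXP}^{\mathrm{2NEXP}}.$$

Reductions are polynomial-time many-one. Each of these classes has a complete language, namely its bounded halting problem.

**Lemma 3.3 (Census, after [10, 14]).** *The following are equivalent.*

*(a) $L\in\mathcal C(i,j)$.*

*(b) $L$ is decided by a deterministic algorithm that asks questions in batches. Whatever answers it receives, it runs in $j$-exponential time and asks $i$-exponentially many batches of $(i+1)$-exponentially many questions. The correct answer is yes iff the question has a certificate, which a fixed verifier checks in time $j$-exponential in $|x|$.*

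*(c) There is a predicate $Q(x,k)$ on numbers $k$ of $i$-exponentially many bits, with certificates checkable in time $j$-exponential in $|x|$, such that $k(x)=\max\{k:Q(x,k)\}$ always exists and is odd iff $x\in L$.*

*Proof.* (a)⇒(b). Ask one batch containing all strings up to the maximal query length, and then simulate the machine. This works for a nondeterministic machine too, so the lemma also gives $\mathrm{NP}^{\mathrm{2NEXP}}=\mathrm{P}^{\mathrm{2NEXP}}$.

(b)⇒(c). Let there be $B$ batches, some possibly empty, each with fewer than $W$ questions. Call a run *certified* if all its yes answers are correct. If batch $r$ gets $c_r$ yes answers and the output bit is $o$, give the run the value $2\sum_r c_rW^{B-r}+o$. Let $Q(x,k)$ say that some certified run has value $k$.

The correct run is certified. Any other certified run agrees with it up to some batch, in which it answers yes to a proper subset of the same questions. Its value is therefore smaller. So $k(x)$ is the value of the correct run, and it has $O(B\log W)$ bits.

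(c)⇒(a). Find $k(x)$ by binary search with the queries "is there $k'\ge k$ with $Q(x,k')$?". Padded to $i$-exponential length, they form a language in $(j-i)$NEXP. ∎

## 4 What a Large State Costs

### 4.1 The size of states

Let $s$ be the size of the input.

**Lemma 4.1 (Size).** *Every state has size doubly exponential in $s$. Given the list of entailed instances of body atoms, a step takes doubly exponential time. Both bounds remain true if the steps use arbitrary lists of such instances.*

*Proof.* If a state has at most $\iota$ names, where $\iota\ge s+2$, the next has at most $\iota+s+s\iota^s\le\iota^{s+1}$. Initially $\iota$ is polynomial, and there are at most $s$ steps. A name is a term of depth at most $s$ and so has exponential length. A state has $\mathrm{poly}(s)\,\iota^2$ assertions, and a body has at most $\iota^s$ instantiations. ∎

### 4.2 Consistency

The general 2NEXP bound for $\mathcal{SROIQ}$ would give four exponentials on such a state. We therefore separate the size of the ABox from that of the terminology.

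**Theorem 4.2 (Consistency with a large ABox).** *Let $\mathcal T$ be normal, and let $\mathcal A$ use only concept names and role names of $\mathcal T$. Consistency of $\langle\mathcal T,\mathcal A\rangle$ is decidable in nondeterministic time polynomial in $H=|\mathcal A|+2^{|\mathcal T|}$.*

*Proof.* We may assume that some individual name occurs. Let $b$ be one more than the sum of the numbers in (N3).

The *type* of an element records its concept names, its role loops and one of $b^2$ colours. The *link* from one element to another is the set of roles and inverse roles that join them in this direction. The axioms (N1) are conditions on types and on triples (type, link, type), and the empty link violates none of them. The numbers of types and links are polynomial in $H$.

*Certificates.* A certificate has a finite *core* $D$, with types, links and an interpretation of all names. It also has a list of *stars* with multiplicities in $\{1,2,\dots,\infty\}$. A star describes an element outside $D$. It consists of a type, a link to each element of $D$, and fewer than $b$ *arms*. An arm is a pair $(\lambda,t')$ of a link and a target type, marked *mutual* or *one-way*. We require the following.

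1. All types and triples that occur satisfy (N1), and $D$ satisfies $\mathcal A$. For $A\equiv\{a\}$, the concept $A$ holds at $a$, at no other element of $D$, and in no star.
2. Each star satisfies (N3) when its loops, its links to $D$ and its arms are counted. No one-way arm makes its source count towards an at-most axiom that applies to its target type.
3. Each element of $D$ satisfies (N3) when its loops, its links in $D$ and its links to stars are counted, the last with multiplicity.
4. The mutual arms of a star have pairwise different target types, none equal to the type of the star. For all $t,\lambda,t'$, the stars of type $t$ with mutual arm $(\lambda,t')$ have the same total multiplicity as those of type $t'$ with mutual arm $(\lambda^-,t)$.
5. The stars of each target type of a one-way arm have total multiplicity at least $3b$.

*From a certificate to a model.* Take $D$ and the stated number of copies of every star, with their links to $D$. Pair the mutual arms by bijections, which exist by condition 4. That condition also ensures that no element is paired with itself and no two elements are paired twice.

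Split the copies into classes $0,1,2$, each with at least $b$ elements of every type in condition 5. An element of class $i$ sends its one-way arms to distinct elements of the required types in class $i+1 \bmod 3$, avoiding its mutual partners. This is possible because it has fewer than $b$ arms. No pair receives two links. Give all remaining pairs the empty link.

Conditions 2 and 3 count every link except incoming one-way arms, and these affect no at-most axiom. With condition 1, we have a model.

*From a model to a certificate.* Take a countable model. For an element $u$, let $W(u)$ contain all elements counted by the at-most axioms that apply to $u$, and $n$ witnesses for each at-least axiom that applies, omitting $u$ itself. Then $|W(u)|<b$. Call $u,u'$ mutual if $u'\in W(u)$ and $u\in W(u')$. The graph of mutual pairs has degree below $b$. Colour it with $b^2$ colours so that elements at distance one or two differ.

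Let $D$ contain the named elements, and every unnamed element whose type is held by fewer than $3b$ unnamed elements. Its size is polynomial in $H$. Give $u\notin D$ its actual links to $D$, and one arm for each $u'\in W(u)\setminus D$, marked mutual iff the pair is mutual. The multiplicity of a star is the number of elements that have it.

Conditions 1 and 3 are immediate. Condition 2 holds by the choice of $W$, since a one-way arm from $u$ to $u'$ has $u\notin W(u')$. Condition 4 follows from the colouring and by counting mutual pairs. Condition 5 follows from the choice of $D$.

*Shrinking the certificate.* There are polynomially many numerical conditions, say $m$. Each equates two sums of multiplicities or compares a sum with a number at most $3b$. Since there are finitely many stars, each infinite sum contains a star of infinite multiplicity. Keep one such star for each infinite sum, and discard the other infinite stars. The conditions on infinite sums now hold whatever the finite multiplicities are.

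With slack variables, the other conditions form a solvable system of at most $m$ equations over $\mathbb N$ with coefficients in $\{0,\pm1\}$. Such a system has a solution with $O(m\log m)$ non-zero entries [7]. On that support it has a solution whose entries have $\mathrm{poly}(m,\log b)$ bits [15]. Use this solution and discard the stars of multiplicity zero. All five conditions still hold. The certificate can now be guessed and checked in time polynomial in $H$. ∎

**Corollary 4.3 (Certificates for states).** *Consider ABoxes of size doubly exponential in $s$, over the concept expressions and roles of the input and the schedule. Consistency, and non-entailment of an assertion over this vocabulary, have certificates checkable in doubly exponential time. If the ABox may negate non-simple roles, triply exponential time suffices.*

*Proof.* Non-entailment is consistency with the negated assertion. Define a concept name for each of the polynomially many concept expressions. Replace each $\neg R(a,b)$ with non-simple $R$ by $X(a)$, $X'(b)$ and $X\sqsubseteq\forall R.\neg X'$, for fresh $X,X'$. Both changes of models in Theorem 3.1 preserve the remaining assertions, so we may pass to $\mathcal T'$.

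In the first case only the negated query can need a replacement, and $\mathcal T'$ has exponential size. In the second case it has doubly exponential size, because the role axioms are unchanged. Apply Theorem 4.2. ∎

## 5 Plans and Contradictory Stories

### 5.1 Runs on grids

Our reductions use deterministic one-tape machines $M$ with three input tracks. The first holds $w=\square\triangleright x$ followed by blanks $\square$, and we write $w_i$ for its letter in cell $i\ge0$. The other two hold bit strings $y$ and $z$. The head starts in cell 1 and never visits cell 0. The machine may *tick* cells, and halting configurations repeat.

We choose $K\ge|w|$ so that $M$ halts within $K-3$ steps for all $y,z$. A run is then a $K\times K$ table over a fixed alphabet. Row 0 has entries $\mathrm{init}(w_i,y_i,z_i)$, and the two outer columns are constant. Every other entry is a fixed function $f$ of the three nearest entries in the row below.

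Write $Y^1=Y$ and $Y^0=\neg Y$, and likewise for $Z$. The $\mathcal{ALC}$ terminology $\mathcal T_M$ has these axioms, for all letters $a$, bits $\beta,\beta'$ and table symbols $\sigma,\sigma',\sigma''$.

- $\mathit{In}_a\sqcap Y^\beta\sqcap Z^{\beta'}\sqsubseteq S_{\mathrm{init}(a,\beta,\beta')}$.
- $S_\sigma\sqcap\exists h.(S_{\sigma'}\sqcap\exists h.S_{\sigma''})\sqsubseteq\forall h.\forall v.S_{f(\sigma,\sigma',\sigma'')}$ and $\mathit{Side}\sqcap S_\sigma\sqsubseteq\forall v.S_\sigma$.
- $\mathit{Top}\sqcap S_\sigma\sqsubseteq\mathit{Clear}$ for unticked $\sigma$, and $\exists v.\mathit{Clear}\sqsubseteq\mathit{Clear}$.
- $S_\sigma\sqsubseteq\mathit{Acc}$ if $\sigma$ carries the accepting state, and $\exists h.\mathit{Acc}\sqcup\exists v.\mathit{Acc}\sqsubseteq\mathit{Acc}$.
- $\mathit{Even}\sqsubseteq\forall h.\mathit{Odd}$ and $\mathit{Odd}\sqsubseteq\forall h.\mathit{Even}$.

A *grid* in an interpretation is a family $q_{i,j}$, $0\le i,j<K$, with edges $h(q_{i,j},q_{i+1,j})$ and $v(q_{i,j},q_{i,j+1})$. We require $q_{i,0}\in\mathit{In}_{w_i}$ and $q_{0,0}\in\mathit{Even}$, that the top row lies in $\mathit{Top}$, and that the outer columns lie in $\mathit{Side}$. The grid is *exact* if its elements are distinct and $h,v,\mathit{In}_a,\mathit{Top},\mathit{Side}$ contain nothing else.

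**Lemma 5.1 (Runs).** *(a) Let a model of $\mathcal T_M$ contain a grid, and read $y,z$ from $Y,Z$ on its bottom row. Then $q_{i,j}\in S_\sigma$ for the entry $\sigma$ of the run. Moreover, $q_{i,0}\in\mathit{Clear}$ if cell $i$ ends unticked, $q_{i,0}\in\mathit{Odd}$ if $i$ is odd, and $q_{0,0}\in\mathit{Acc}$ if the run accepts.*

*(b) Given an exact grid and any $y,z$, the other symbols of $\mathcal T_M$ can be interpreted to give a model $\mathcal I_{y,z}$ with these tracks in which all implications of (a) are equivalences. In it, $\mathit{Acc}$ is empty if the run does not accept.*

*Proof.* For (a), use induction on the rows and then follow the edges. For (b), put $y,z$ on the bottom row, label each grid element with its entry and the parity of its column, and give $\mathit{Clear}$ and $\mathit{Acc}$ their least extensions. ∎

### 5.2 Building a grid with rules

A *phase* is a set of rules, and a *program* is a sequence $F_1,\dots,F_d$ of phases. We execute a program with a single action class $\mathit{Act}$ without participants.

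The initial ABox contains $\mathit{Now}(c_0)$ and $\mathit{Stop}(c_d)$, and for each $i$ the assertions $\mathit{later}(c_{i-1},c_i)$ and $\mathit{Run}_{F_i}(c_{i-1})$. Each rule of a phase $F$ gets the further body atoms $\mathit{Act}(e)$, $\mathit{hasTime}(e,T)$, $\mathit{Now}(c)$, $\mathit{Run}_F(c)$. One more rule of $\mathit{Act}$ advances the program:

$$\mathit{Now}(c),\ \mathit{later}(c,c')\ \Rightarrow\ -\mathit{Now}(c),\ +\mathit{Now}(c').$$

Goals get the further atoms $\mathit{Now}(c),\mathit{Stop}(c)$.

Call a symbol *auxiliary* if the terminology does not mention it. Each consistent state of our programs will have a model in which different names denote different elements. Hence positive auxiliary atoms are entailed only when stated, and step $i$ executes exactly $F_i$. The advancing rule is effective at every step.

A *line* of length $N$ is a list $p_0,\dots,p_{N-1}$ of all names stated to be in $\mathit{El}$. Its assertions are $\mathit{First}(p_0)$, $\mathit{Last}(p_{N-1})$, $\mathit{succ}(p_i,p_{i+1})$, $\mathit{neq}(p_i,p_j)$ for $i\ne j$, and $W_{w_i}(p_i)$. No other assertion with these predicates mentions its members. The phase **Pair** is

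$$\mathit{El}(a),\ \mathit{El}(b)\ \Rightarrow\ +\mathit{New}(u),\ +\mathit{fst}(u,a),\ +\mathit{snd}(u,b).$$

We abbreviate these three atoms by $u=(a,b)$. The phases **Link** and **Grid** are as follows, where $\ell$ ranges over the letters.

| Phase | Body | Effect |
|---|---|---|
| Link | $u=(a,b),\ u'=(a,b'),\ \mathit{succ}(b,b')$ | $+\mathit{succ}(u,u')$ |
| | $u=(a,b),\ u'=(a',b'),\ \mathit{succ}(a,a'),\ \mathit{Last}(b),\ \mathit{First}(b')$ | $+\mathit{succ}(u,u')$ |
| | $u=(a,b),\ u'=(a',b'),\ \mathit{neq}(a,a')$ | $+\mathit{neq}(u,u')$ |
| | $u=(a,b),\ u'=(a',b'),\ \mathit{neq}(b,b')$ | $+\mathit{neq}(u,u')$ |
| | $u=(a,a),\ \mathit{First}(a)$ | $+\mathit{First}(u)$ |
| | $u=(a,a),\ \mathit{Last}(a)$ | $+\mathit{Last}(u)$ |
| | $u=(a,b),\ \mathit{First}(a),\ W_\ell(b)$ | $+W_\ell(u)$ |
| | $u=(a,b),\ \mathit{succ}(a',a)$ | $+W_\square(u)$ |
| | $\mathit{El}(a)$ | $-\mathit{El}(a)$ |
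| | $\mathit{New}(u)$ | $-\mathit{New}(u),\ +\mathit{El}(u)$ |
| Grid | $u=(a,b),\ u'=(a,b'),\ \mathit{succ}(b,b')$ | $+h(u,u')$ |
| | $u=(a,b),\ u'=(a',b),\ \mathit{succ}(a,a')$ | $+v(u,u')$ |
| | $u=(a,b),\ \mathit{First}(a),\ W_\ell(b)$ | $+\mathit{In}_\ell(u),\ +\mathit{Out}(u)$ |
| | $u=(a,b),\ \mathit{Last}(a)$ | $+\mathit{Top}(u)$ |
| | $u=(a,b),\ \mathit{First}(b)$ | $+\mathit{Side}(u),\ +\mathit{Even}(u)$ |
| | $u=(a,b),\ \mathit{Last}(b)$ | $+\mathit{Side}(u)$ |

**Lemma 5.2 (Squaring).** *From a line of length $|w|$, the program $(\text{Pair},\text{Link})^t$ builds a line of length $N=|w|^{2^t}$. The further phases Pair and Grid state an exact grid of side $N$ whose bottom row is $\mathit{Out}$.*

*Proof.* On a line of length $n$, Pair creates exactly one name for each $(p_i,p_j)$. Link gives it position $in+j$ in a new line, copies the letters for $i=0$, writes blanks elsewhere, and retires the old line. Grid instead makes it $q_{j,i}$. ∎

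All these states are consistent with $\mathcal T_M$ when names are interpreted by themselves. Before Grid, leave all symbols of $\mathcal T_M$ empty. Afterwards, use Lemma 5.1(b).

### 5.3 Hardness

**Theorem 5.3 (Plans).** *Bounded planning is $\mathrm{EXP}^{\mathrm{NEXP}}$-hard for a fixed $\mathcal{ALC}$ terminology, fixed rules and a fixed goal.*

*Proof.* Fix a complete language $L$, and take $Q$ from Lemma 3.3(c) with $(i,j)=(1,2)$. Let $M$ read from $z$ a number $k$ and a certificate. If the certificate proves $Q(x,k)$, then $M$ ticks the cells $1,\dots,k+2$. Otherwise it ticks nothing. It runs in doubly exponential time, so $K=|w|^{2^t}$ is large enough for a polynomial $t$.

Start from the line for $w$, and use the program $(\text{Pair},\text{Link})^t$, Pair, Grid, Drop. The phase **Drop** and the goal are

$$\mathit{Out}(u),\ \mathit{Clear}(u)\Rightarrow-\mathit{Out}(u),\qquad\qquad\{\mathit{Out}(u),\ \mathit{Odd}(u),\ h(u,u'),\ \mathit{Clear}(u')\}.$$

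Only the initial ABox and $d=2t+3$ depend on $x$, and all states are consistent.

By Lemma 5.1, $\mathit{Clear}(q_{i,0})$ is entailed iff no run ticks cell $i$, that is, iff $i=0$ or $i>k(x)+2$. After Drop, $\mathit{Out}$ therefore holds exactly at the $q_{i,0}$ with $1\le i\le k(x)+2$. Only the last of these has an $h$-successor that is entailed to be $\mathit{Clear}$. That successor exists because $M$ never visits cell $K-1$. Hence the goal holds iff $k(x)+2$ is odd, that is, iff $x\in L$. ∎

**Theorem 5.4 (Stories).** *The bounded story problem is $\mathrm{2NEXP}^{\mathrm{NP}}$-hard for a fixed $\mathcal{ALC}$ terminology, fixed rules and a fixed pattern.*

*Proof.* Fix a complete language $L$. Let $M$ run in doubly exponential time, with $x\in L$ iff there is a $y$ such that $M$ accepts for all $z$. In the previous program, replace Drop by

$$\mathit{Out}(u)\Rightarrow+Y(u),\ +\neg Y(u),$$

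and take the pattern $\{\mathit{Acc}(u),Y(u),\neg Y(u)\}$. Exactly state $d$ is inconsistent.

Suppose $y$ witnesses $x\in L$. At each bottom element keep the one literal that agrees with $y$, and keep all other assertions. This subset is consistent by Lemma 5.1(b) and entails $\mathit{Acc}(q_{0,0})$ by Lemma 5.1(a). The other two atoms of the pattern are stated at $q_{0,0}$, so there is a story.

Conversely, no $\mathit{Acc}$ atom is stated, so a story gives a consistent subset that entails one. This subset has at most one $Y$-literal at each bottom element. Choose $y$ to agree with these literals. For every $z$, the interpretation $\mathcal I_{y,z}$ is a model of the subset. Its $\mathit{Acc}$ is thus non-empty, and the run accepts. ∎

These reductions would fail if one could simply assume the goal. One further axiom makes assumptions useless.

**Proposition 5.5 (Assumptions).** *For general inputs, both hardness bounds also hold with assumptions.*

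*Proof.* Call the concept and role names of the above instances, other than $\mathit{Act}$ and $\mathit{hasTime}$, *working* symbols. Let $E$ be the conjunction of $\neg A$ and $\forall R.\bot$ over all working symbols. Add the axiom $\mathit{Clean}\sqsubseteq\forall U.E$, replace the initial ABox by $\{\mathit{Clean}(o)\}$, and increase $d$ by one. Add a rule of $\mathit{Act}$ that requires and deletes $\mathit{Clean}(o)$ and inserts the old initial ABox on created names. With $\Gamma=\emptyset$, the old trajectory starts at state 1. It remains to show that a plan or story with any $\Gamma$ implies $x\in L$.

Its state 0 has a model $\mathcal J$, in which all working symbols are empty. So $\Gamma$ contains no positive working atom and no $(\neg\forall U.E)(a)$, and the goal fails in state 0. Call the assumptions $(\forall U.E)(a)$, and $\mathit{Clean}(a)$ for $a\ne o$, *blocking*. Let $\Gamma'$ be $\Gamma$ without these and without $\mathit{Clean}(o)$.

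Let $\mathcal B$ be a subset of some state $i\ge1$ of the trajectory without assumptions. It shares no name with $\Gamma'$, and $\Gamma'$ does not mention $U$. The disjoint union of $\mathcal J$ with any model of $\mathcal B$, with $\mathit{Clean}$ made empty, is therefore a model of $\mathcal B\cup\Gamma'$. Hence adding $\Gamma'$ to $\mathcal B$ changes neither consistency, nor the entailed positive working atoms, nor the events at the scheduled instants. The union of $\mathcal J$ with the bare schedule shows likewise that step 1 fires only the new rule, once.

If no assumption is blocking, the states are the old ones together with $\Gamma'$. The goal holds, or an $\mathit{Acc}$ atom is bravely entailed, only if this is so without $\Gamma'$. Thus $x\in L$.

If some assumption is blocking, state 1 is inconsistent, so the candidate can only be a story of length one. A consistent subset of state 1 with a blocking assumption forces $\mathit{Acc}$ to be empty. A subset without one has a model with empty $\mathit{Acc}$, by the union above. So the pattern is not reached. ∎

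### 5.4 Upper bounds

**Theorem 5.6 (Upper bounds).** *With or without assumptions, bounded planning is in $\mathrm{EXP}^{\mathrm{NEXP}}$ and the bounded story problem is in $\mathrm{2NEXP}^{\mathrm{NP}}$.*

*Proof.* For plans, go through all candidates and compute their states in order. For each state ask one batch: whether it is consistent, and for each instance of a body or goal atom, whether it is not entailed. The answers determine effectiveness, the goal test and the next state. There are exponentially many batches. By Lemma 4.1, their size and the running time are doubly exponential whatever the answers are. Corollary 4.3 supplies the certificates. Lemma 3.3 now applies with $(i,j)=(1,2)$.

For stories, the same questions become NP queries after doubly exponential padding. Guess a candidate and compute its states with the oracle. Then guess the instantiation of the pattern and, for each of its unstated atoms, a subset of the last ABox. Check Definition 3.2 with the oracle. ∎

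**Corollary 5.7 (Exact complexity).** *Let $d$ be unary and let negative role assertions use simple roles. With or without assumptions, bounded planning is $\mathrm{EXP}^{\mathrm{NEXP}}$-complete and the bounded story problem is $\mathrm{2NEXP}^{\mathrm{NP}}$-complete. Both are in 2EXPSPACE.*

## 6 Planning without Creation or without Deletion

### 6.1 Building a grid with registers

Without creation, the terminology must supply the grid. Each grid element will store its coordinates in a chain of nodes. Write $\forall h^i$ for $i$ nested restrictions $\forall h$. The terminology $\mathcal G_w$ has the following axioms, for $g\in\{h,v\}$.

- The roles $\mathit{head}$, $\mathit{next}$, $h^-$, $v^-$ are functional, $\ \mathit{head}\sqsubseteq\mathit{has}$, and $\mathit{has}\circ\mathit{next}\sqsubseteq\mathit{has}$.
- $\mathit{Cell}\sqsubseteq\exists\mathit{head}.\mathit{Bit}$, $\ \mathit{Bit}\sqcap\neg\mathit{End}\sqsubseteq\exists\mathit{next}.\mathit{Bit}$, $\ \mathit{End}\sqsubseteq\forall\mathit{next}.\bot$.
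- $C_g\equiv\forall\mathit{next}.(B_g\sqcap C_g)$, $\ \mathit{Max}_g\equiv\exists\mathit{head}.(B_g\sqcap C_g)$, $\ \mathit{Cell}\sqcap\neg\mathit{Max}_g\sqsubseteq\exists g.\mathit{Cell}$.
- $\mathit{Origin}\sqsubseteq\mathit{Cell}\sqcap\forall\mathit{has}.(\neg B_h\sqcap\neg B_v)$, $\ \mathit{Cell}\sqcap\mathit{Max}_h\sqcap\mathit{Max}_v\sqsubseteq\{o_1\}$.
- $\mathit{Origin}\sqsubseteq\forall h^i.\mathit{In}_{w_i}$ for $i<|w|$, $\ \mathit{Origin}\sqsubseteq\forall h^{|w|}.\mathit{Tail}$, $\ \mathit{Tail}\sqsubseteq\mathit{In}_\square\sqcap\forall h.\mathit{Tail}$.
- $\mathit{Origin}\sqsubseteq\mathit{Left}\sqcap\mathit{Even}$, $\ \mathit{Left}\sqsubseteq\mathit{Side}\sqcap\forall v.\mathit{Left}$, $\ \mathit{Max}_h\sqsubseteq\mathit{Side}$, $\ \mathit{Max}_v\sqsubseteq\mathit{Top}$.

The *register* of a cell is the $\mathit{next}$-chain from its $\mathit{head}$. The values of $B_h$ and $B_v$ along it, most significant first, are the *address* of the cell. Let $g'$ be the direction other than $g$, and let $\oplus$ be exclusive or. The *transfers* $(g,P,P')$ are

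$$(g,\ B_g\oplus C_g,\ B_g),\quad(g,\ \neg(B_g\oplus C_g),\ \neg B_g),\quad(g,\ B_{g'},\ B_{g'}),\quad(g,\ \neg B_{g'},\ \neg B_{g'}).$$

A model is *$N$-synchronised* if every register has $N$ nodes and all transfers are respected. The latter means that whenever $g(q,q')$ holds for cells $q,q'$ and node $i$ of $q$ is in $P$, node $i$ of $q'$ is in $P'$.

**Lemma 6.1 (Registers).** *Let $K=2^N\ge|w|$. In an $N$-synchronised model of $\mathcal G_w$ with an element in $\mathit{Origin}$, each address belongs to exactly one cell, and these cells form a grid of side $K$ that starts at this element. There is such a model, the* standard model, *whose grid is exact.*

*Proof.* In a finite register, $C_g$ says that all later $B_g$-bits are 1. So the transfers make a $g$-edge increment coordinate $g$ modulo $K$ and preserve the other coordinate. Also, $\mathit{Max}_g$ says that coordinate $g$ is $K-1$. Every address is therefore reached from the origin.

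We prove uniqueness by downward induction on the sum of the coordinates. The largest address belongs only to $o_1$. Two cells with another common address have $g$-successors with a common larger address, for some $g$. These successors coincide by induction, so the two cells coincide because $g^-$ is functional. The last two groups of axioms give the labels of a grid.

For the standard model, take $K^2$ distinct cells with disjoint registers and give each symbol its intended extension. ∎

### 6.2 Hardness and upper bounds

**Theorem 6.2 (Hardness).** *Bounded planning is $\mathrm{P}^{\mathrm{2NEXP}}$-hard for rules that neither create nor delete.*

*Proof.* Let $L\in\mathrm{P}^{\mathrm{2NEXP}}$, and take $Q$ from Lemma 3.3(c), on numbers of $d=\mathrm{poly}(|x|)$ bits. The machine $M$ reads $k$ from $y_1\dots y_d$, and it reads a number $k'$ and a certificate from $z$. It *aborts* unless the certificate proves $Q(x,k')$ and $k'\ge k$. If it does not abort, it accepts iff $k'=k$ and $k$ is odd.

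Choose a polynomial $t$ so that $K=2^N$ with $N=2^t$ suffices. Take $\mathcal T_M\cup\mathcal G_w$, with $S_\sigma\sqsubseteq\bot$ for each $\sigma$ that carries the aborting state.

To synchronise the registers, give their nodes a $t$-bit counter by the usual polynomially many axioms. It is 0 at the head and increases along $\mathit{next}$, and $\mathit{End}$ holds exactly at the nodes with value $N-1$. For each $g$, each $j<t$ and each transfer, add

$$\mathit{End}\sqsubseteq\exists\mathit{loop}.\mathit{Self},\qquad\mathit{next}\sqsubseteq g_0,\qquad\mathit{loop}\circ\mathit{has}^-\circ g\circ\mathit{head}\sqsubseteq g_0,$$
$$g_j\circ g_j\sqsubseteq g_{j+1},\qquad P\sqsubseteq\forall g_t.P'.$$

These role inclusions are regular. If $g(q,q')$, then a $g_0$-path of length $N$ leads from node $i$ of $q$ to node $i$ of $q'$. So every model is $N$-synchronised. In the standard model, with the new roles chosen least, $g_t$ joins only such pairs of nodes, and the new axioms hold.

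The initial ABox is $\{\mathit{Origin}(o)\}$ and the goal is $\{\mathit{Acc}(o)\}$. This KB is consistent, since some run with $k=0$ does not abort. For each $1\le i\le d$ and each bit $\beta$, a separate action class inserts $(\forall h^i.Y^\beta)(o)$. Let $z^*$ encode $k(x)$ with a correct certificate.

If $k(x)$ is odd, use $d$ actions to write it on the track $y$. Then $\mathcal I_{y,z^*}$ is a model of every state. In any model of the last state the run does not abort, so $k'=k(x)$ and the run accepts. Thus the goal is entailed.

Conversely, take a plan and a model of its last state, with track $y$ and number $k$. Its run does not abort, so $k\le k(x)$. The inserted assertions agree with $y$, so $\mathcal I_{y,z^*}$ is also a model of the last state. The goal holds in it, so $k(x)=k$ and $k$ is odd. ∎

**Theorem 6.3 (Upper bounds).** *Bounded planning, with or without assumptions, is in $\mathrm{P}^{\mathrm{2NEXP}}$ if (a) no rule creates individuals, or (b) no rule deletes.*

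*Proof.* In both cases we use Lemma 3.3 with $(i,j)=(0,2)$ and a single batch.

(a) Use the same event and instant names for all candidates. Then all states are subsets of one set of polynomially many assertions. Ask all consistency and non-entailment questions about all its subsets, and test every candidate against the answers.

(b) Fix a candidate. A *generous run* starts in state 0. In each state it uses a list of instances of body and goal atoms that contains at least the entailed ones, and it fires the rules according to this list. An inconsistent state entails all instances. A generous run is certified by proving non-entailment of the unlisted instances. By Lemma 4.1 and Corollary 4.3, this takes doubly exponential time.

The *exact run* lists just the entailed instances. It is generous, and it is the real trajectory as long as its states are consistent. By induction, the states and lists of any generous run contain those of the exact run. Here we use that nothing is deleted, that entailment is monotone, and that a match always creates the same names.

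Ask two questions. First, does some generous run end in a consistent state? This holds iff all states of the exact run are consistent. Second, in some generous run, does an action or the goal lack a match in the relevant list? This holds iff it happens in the exact run. The candidate is a plan iff the answers are yes and no, respectively. There are exponentially many candidates, and the questions are independent of each other. ∎

## 7 Negative Assertions on Non-Simple Roles

In a static KB, $\neg R(a,b)$ can be written as $(\forall R.\neg\{b\})(a)$, so the restriction to simple roles is immaterial there. In a rule, $b$ can range over created individuals, and the restriction matters.

**Theorem 7.1 (Unrestricted negation).** *If assertions and rule atoms may negate non-simple roles, bounded planning with unary $d$ and without assumptions is $\mathrm{EXP}^{\mathrm{2NEXP}}$-complete. In particular, it is 3NEXP-hard and not in $\mathrm{NP}^{\mathrm{2NEXP}}$.*

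*Proof.* For membership, use the algorithm of Theorem 5.6 with the triply exponential certificates of Corollary 4.3, and apply Lemma 3.3 with $(i,j)=(1,3)$.

For hardness, let $L\in\mathcal C(1,3)$, take $Q$ from Lemma 3.3(c), and define $M$ as in Theorem 5.3. Now $M$ runs in triply exponential time, while $k(x)$ is still doubly exponential. Choose a polynomial $t$ such that $N=2^{2^t}$ exceeds $k(x)+3$ and $K=2^N$ suffices for $M$. We synchronise registers of length $N$ by attaching their nodes to $N$ created *positions*.

*The terminology.* Extend $\mathcal T_M\cup\mathcal G_w$ by three groups of axioms.

1. Elements of a concept $\mathit{Tree}$ carry a $(t+1)$-bit depth counter. Those of depth 0 equal a nominal $o_2$. Each other one has a $\mathit{parent}$ in $\mathit{Tree}$ whose depth is smaller by one. We require $\top\sqsubseteq{\le}2\,\mathit{parent}^-.\top$, and that all elements of $\mathit{Pos}$ lie in $\mathit{Tree}$ at depth $2^t$. By induction on the depth, $|\mathit{Pos}|\le N$.

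2. The role $\mathit{at}$ is functional, and
$$\mathit{Bit}\sqsubseteq\exists\mathit{at}.\mathit{Pos},\quad\mathit{Cell}\sqsubseteq\forall\mathit{head}.\forall\mathit{at}.\mathit{Origin},\quad\mathit{End}\equiv\exists\mathit{at}.\mathit{High},\quad\mathit{at}^-\circ\mathit{next}\circ\mathit{at}\sqsubseteq\mathit{step}.$$

3. For each transfer $(g,P,P')$, with fresh roles $r,r'$,
$$P\sqsubseteq\exists r.\mathit{Self},\qquad\neg P'\sqsubseteq\exists r'.\mathit{Self},\qquad\mathit{at}^-\circ r\circ\mathit{has}^-\circ g\circ\mathit{has}\circ r'\circ\mathit{at}\sqsubseteq\mathit{bad}.$$

The terminology has polynomial size, and its role inclusions are regular. Its only non-simple roles are $\mathit{has}$, $\mathit{step}$, $\mathit{bad}$ and their inverses.

*The program.* Start from a line of length two, whose letters are irrelevant. Use $(\text{Pair},\text{Link})^t$, Embed, Drop, with the goal of Theorem 5.3. The first $2t$ phases build a line $p_0,\dots,p_{N-1}$. The phase **Embed** is the following.

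| Body | Effect |
|---|---|
| $\mathit{El}(a)$ | $+\mathit{Pos}(a),\ +\mathit{Cell}(a),\ +\mathit{Out}(a),\ +\neg\mathit{bad}(a,a)$ |
| $\mathit{El}(a),\ \mathit{First}(a)$ | $+\mathit{Origin}(a)$ |
| $\mathit{El}(a),\ \mathit{Last}(a)$ | $+\mathit{High}(a)$ |
| $\mathit{El}(a),\ \mathit{succ}(a,b)$ | $+h(a,b),\ +\mathit{step}(a,b),\ +\neg\mathit{High}(a),\ +\neg\mathit{Origin}(b)$ |
| $\mathit{El}(a),\ \mathit{succ}(a,b),\ \mathit{neq}(b,b')$ | $+\neg\mathit{step}(a,b')$ |

*Every model contains the grid.* Consider a model of the state after Embed. For $i<N-1$, we have $\mathit{step}(p_i,p_j)$ exactly when $j=i+1$. So the $p_i$ are pairwise distinct, and by group 1 they exhaust $\mathit{Pos}$.

By group 2, the first node of a register is at $p_0$. A node at $p_i$ with $i<N-1$ is not in $\mathit{End}$, and its next node must be at $p_{i+1}$. A node at $p_{N-1}$ ends the register. Hence every register has $N$ nodes, and node $i$ is at $p_i$.

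A transfer violated at node $i$ would give $\mathit{bad}(p_i,p_i)$ by group 3, which Embed forbids. The model is thus $N$-synchronised. By Lemma 6.1 it contains a grid of side $K$. The stated $h$-edges give $p_i$ the address $(i,0)$, so $p_i=q_{i,0}$.

*Every run gives a model.* In the standard model, let $p_i$ denote $q_{i,0}$, and attach node $i$ of each register to it. Add a complete binary tree with new inner nodes and with the $p_i$ as leaves. Give the other symbols of groups 2 and 3 their least extensions. Then $\mathit{step}$ is the successor relation of the line, and $\mathit{bad}$ has no loop because all transfers are respected. Interpret the remaining names by new distinct elements, and the auxiliary symbols as stated. With Lemma 5.1(b), this gives a model of each state for every $y,z$.

It follows that $\mathit{Clear}(p_i)$ is entailed after Embed iff no run ticks cell $i$. As in Theorem 5.3, the goal holds after Drop iff $k(x)$ is odd.

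Finally, let $B$ be 2NEXP-complete. Then $\mathrm{NP}^{\mathrm{2NEXP}}=\mathrm P^B$ by Lemma 3.3, and $\mathrm P^B\ne\mathrm{EXP}^B$ by the relativised time hierarchy theorem. So no $\mathrm{EXP}^{\mathrm{2NEXP}}$-hard problem lies in $\mathrm{NP}^{\mathrm{2NEXP}}$. ∎

## 8 Discussion and Conclusion

The table collects the results for unary $d$ and no assumptions. The first three rows negate only simple roles, and the second and third also hold with assumptions.

| Problem | Complete for |
|---|---|
| Plans, without creation or without deletion | $\mathrm{P}^{\mathrm{2NEXP}}$ |
| Plans | $\mathrm{EXP}^{\mathrm{NEXP}}$ |
| Stories | $\mathrm{2NEXP}^{\mathrm{NP}}$ |
| Plans, with non-simple roles negated | $\mathrm{EXP}^{\mathrm{2NEXP}}$ |

The cost of the general problem does not depend on the expressive power of $\mathcal{SROIQ}$. It already arises for a fixed $\mathcal{ALC}$ terminology, whose consistency problem is in NP. Creation makes the states large, and deletion lets a later step react to a missing entailment. Removing either gives the bound of the first row.

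**Limitations.**

- *Separations.* The first three classes are not known to differ, and they coincide if P = NP.
- *Assumptions.* The lower bounds of Sections 6 and 7 are proved for plans without assumptions.
- *Side conditions.* Rule bodies are sets of atoms. The monotonicity used in Theorem 6.3(b) fails for conditions such as `FILTER NOT EXISTS`.

**Future work.** We have not treated length bounds in binary, or stories with negated non-simple roles.
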